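# ERASED BY CONTEXT: EXTINCTION THRESHOLDS FOR CONTINUOUS-DEPTH ATTENTION RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The continuous-depth model of Attention Residuals normalizes each token before attention reads it, so it is defined only while all radii are positive. Its two-pole clustering theorem secures positivity through a radial certificate. For scores $\beta\langle x_i,x_j\rangle$ and a positive-definite value matrix of condition number $\kappa$, the certificate admits $N<e^{\beta/(2\kappa^2)}$ tokens. We study how far it can be relaxed, for one causal head with fixed matrices in dimension $d\ge2$. With these scores, almost-everywhere clustering holds for all positive-definite value matrices with a simple top eigenvalue if and only if $N-1\le\Lambda(\beta)$. Here $\Lambda(\beta)=e^{2\beta}$ for $0<\beta\le1$ and $\Lambda(\beta)=\beta e^{\beta+1}$ for $\beta\ge1$. Beyond this threshold, suitable value matrices drive a token to zero at finite depth from an open set of inputs. For a fixed value matrix with $\kappa>1$, this happens by context length

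$$(1+o(1))\,\frac e2\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\beta\,\exp\Big(\frac{(1+\sqrt\kappa)^2}{1+\kappa}\,\beta\Big),\qquad\beta\to\infty,$$

and in the plane the constant is sharp. For general invertible query–key products, such extinction has measure zero at every context length exactly when the product is a positive multiple of the value matrix.

## 1 INTRODUCTION

A pre-normalized Transformer layer reads the direction of a hidden state and ignores its length. Attention Residuals (Kimi Team, 2026) form that state by averaging earlier layer outputs. Outputs can cancel in an average, and at complete cancellation the direction is undefined. An infinite-depth theory must therefore control token radii as well as token directions.

Most clustering results place tokens on the sphere, where this issue does not arise (Geshkovski et al., 2025; Karagodin et al., 2024; Nguyen et al., 2026). For unmasked Pre-LN dynamics with identity matrices, Karagodin et al. (2025) keep the radial velocity positive by assuming $N\le e^\beta$. For Attention Residuals, Anonymous (2026) proves that almost every input clusters at the two leading eigenvector poles. That proof requires a radial certificate, which for isotropic scores reads $\beta>2\kappa^2\log N$. Both conditions are only sufficient. A trajectory must hit a single point of $\mathbb R^d$ to break down, so one might expect an almost-everywhere theorem to need no radial condition at all.

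We show that one is needed. The predecessors of a token can create a direction that attracts it while the attention output points straight at the origin. An open set of inputs then reaches zero at finite depth. We call this *extinction*. There are four main results.

- **Extinction is the only obstruction (Section 3, Theorem 3.1).** Keep a positive-definite value matrix and the other hypotheses of the two-pole theorem, but drop the certificate. Almost every input then either goes extinct or clusters.
- **An exact threshold (Section 4, Theorem 4.1).** For isotropic scores, the two-pole conclusion holds for all admissible value matrices precisely when $N-1\le\Lambda(\beta)$. This is exact for every $\beta>0$ and $d\ge2$.
- **The threshold of a fixed value matrix (Section 5, Theorem 5.1).** For isotropic scores we bound the critical context length from both sides. In the plane the bounds agree to a factor $1+o(1)$ as $\beta\to\infty$.
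- **Heads that need no certificate (Section 5, Theorem 5.2).** For invertible $Q^\top K$ and positive-definite $V$, extinction is null at all context lengths if and only if $Q^\top K$ is a positive multiple of $V$.

As in the two-pole theorem, measure refers to raw embeddings, including their radii. Our general examples use either a short last embedding or slowly updated predecessors. Proposition 5.3 gives a planar example with unit embeddings and equal history rates.

## 2 Background

**The coupled dynamics.** Write $S=Q^\top K/\sqrt d$ and $P_x=I-xx^\top$, shortened to $P$ when $x$ is clear. A *context* is a tuple $Y=(y_1,\dots,y_n)$ of unit vectors. For a unit vector $x$, put $w_0=e^{x^\top Sx}$, $w_j=e^{x^\top Sy_j}$ and

$$M(x;Y)=w_0x+\sum_{j=1}^nw_jy_j,\qquad Z(x;Y)=\sum_{j=0}^nw_j,\qquad F=\frac{VM}{Z}.$$

Let $r_i=|z_i|$, $x_i=z_i/r_i$ and $Y_i=(x_1,\dots,x_{i-1})$. The model of Anonymous (2026, Theorem 3.4) is

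$$\dot z_i=\gamma_i(t)\big(F(x_i;Y_i)-z_i\big),\qquad z_i(0)=u_i\ne0,\qquad1\le i\le N.\tag{1}$$

The first assumption below is in force throughout. The second is used only for clustering.

**Assumption 1.** *The dimension is $d\ge2$. The matrix $V$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, orthonormal eigenvectors $e_k$ and condition number $\kappa=\lambda_1/\lambda_d$. The prescribed rates $\gamma_1,\gamma_2,\dots$ are continuous and positive, and $\Gamma_i(t)=\int_0^t\gamma_i\to\infty$.*

**Assumption 2.** *We have $\lambda_1>\lambda_2$. In the eigenbasis, $S=\operatorname{diag}(\beta,\ \beta_1I_{d-1}+B_0)$, where $B_0$ is skew-symmetric, $\beta>0$ and $\beta_1<\beta+\frac12$.*

**Two-pole clustering.** We say that an input $U=(u_1,\dots,u_N)$ *clusters* if its solution is global and, for some signs $s_i$,

$$x_i(t)\to s_ie_1,\qquad r_i(t)\to R_i=\lambda_1\frac{(1+n_{i,s_i})e^{2\beta}-n_{i,-s_i}}{(1+n_{i,s_i})e^{2\beta}+n_{i,-s_i}}>0.$$

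Here $n_{i,s}=\#\{j<i:s_j=s\}$. The two-pole theorem (Anonymous, 2026, Theorem 5.1) shows that almost every input clusters under Assumptions 1–2 and the *radial certificate*

$$\beta>\kappa^2(2\log N+4\rho),\qquad\rho=\|S-\beta I\|_{\rm op}.\tag{2}$$

**Pre-LN dynamics.** If all rates are equal, the variables $e^{\Gamma}z_i$ in the time $e^\Gamma-1$ solve $z_i'=F(x_i;Y_i)$. This is causal Pre-LN attention, so our extinction results for equal rates apply to it too. Appendix B compares earlier work.

## 3 Extinction in the coupled dynamics

### 3.1 The extinction set

Since $|F|\le\lambda_1$, we have $r_i\le\max\{|u_i|,\lambda_1\}$ and

$$|\dot z_i|\le2\gamma_i\max\{|u_i|,\lambda_1\}.\tag{3}$$

If the maximal existence time $T_*$ is finite, every $z_i$ therefore has a limit at $T_*$, and at least one limit is zero. Define the *extinction set* $\mathcal X_N=\{U:T_*<\infty\}$. It is Borel, because each set $\{T_*>T\}$ is open. By causality, if $\mathcal X_N$ has positive measure or nonempty interior, so does $\mathcal X_{N+1}$.

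**Theorem 3.1** (Extinction or clustering)**.** *Under Assumption 2, for every $N$, almost every input outside $\mathcal X_N$ clusters.*

See Appendix C.1 for the proof. The two-pole conclusion thus holds exactly when $\mathcal X_N$ is null.

### 3.2 Two criteria

A *trap* of a smooth field $F_0:\mathbb S^{d-1}\to\mathbb R^d$ is a hyperbolic sink $x$ of $P_xF_0(x)$ at which $F_0(x)$ is a negative multiple of $x$. Traps survive small $C^1$ perturbations and multiplication of the field by a smooth positive function. Thus $x$ is a trap of $F(\cdot\,;Y)$ if, for some $\alpha>0$,

$$VM(x;Y)=-\alpha x\quad\text{and}\quad J=PV\,D_xM\big|_{x^\perp}+\alpha I\ \text{ is Hurwitz.}\tag{4}$$

Hurwitz means that all eigenvalues have negative real part. For $S=\beta I$, the derivative $D_xM$ agrees on $x^\perp$ with

$$H=e^\beta I+\beta\sum_{j\ge1}w_jy_jy_j^\top.\tag{5}$$

The first criterion is a nonautonomous version of the focusing attractors of Drivas & Mailybaev (2018).

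**Lemma 3.2** (Traps cause extinction)**.** *Let $x_0$ lie in the basin of a trap of $F_0$. There are $\delta,C>0$ such that no solution of (1) on $[0,T]$ has a token $i$ with*

$$|x_i(0)-x_0|<\delta,\qquad C|u_i|<\Gamma_i(T),\qquad\sup_{t\le T,\ |x|=1}|F(x;Y_i(t))-F_0(x)|<\delta.$$

*In particular, suppose $F_0=F(\cdot\,;y_1,\dots,y_{N-1})$. An input with directions $(y_1,\dots,y_{N-1},x_0)$ is interior to $\mathcal X_N$ in each of these cases:*

*(a) the rates and the first $N-1$ radii are arbitrary, and $|u_N|$ is small enough;*

*(b) all radii are arbitrary, $\gamma_N\equiv1$, and the other rates equal a small enough constant.*

The second criterion uses a density function in the sense of Rantzer (2001).

**Lemma 3.3** (Densities exclude extinction)**.** *Let $h$ be smooth, positive and homogeneous of degree $a\ge0$ on $\mathbb R^d\setminus\{0\}$. Suppose that*

$$\operatorname{div}_z\big(h(z)\,VM(z/|z|;Y)\big)\ge0$$

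*for all $z\neq0$ and all contexts of length less than $N$. Then $\mathcal X_N$ is null.*

The proofs are in Appendices C.2 and C.3.

## 4 Exact threshold over all value matrices

For $\beta>0$, define

$$\Lambda(\beta)=\Big(\max_{-1\le c\le0}|c|\,e^{\beta(c-1)}\Big)^{-1}=\begin{cases}e^{2\beta},&\beta\le1,\\ \beta e^{\beta+1},&\beta\ge1.\end{cases}$$

**Theorem 4.1** (Exact context length)**.** *Let $S=\beta I$ with $\beta>0$. Fix the dimension and the rates.*

*(a) If $N-1\le\Lambda(\beta)$, then $\mathcal X_N$ is empty for every $V\succ0$. If also $\lambda_1>\lambda_2$, almost every input clusters.*

*(b) If $N-1>\Lambda(\beta)$, then $\mathcal X_N$ has nonempty interior for all $V$ in a nonempty open set of positive-definite matrices.*

The open set in (b) contains matrices with distinct eigenvalues. For example, if $\beta<\frac12\log2$, three tokens already defeat the two-pole conclusion in every dimension.

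Part (a) measures a token in the norm defined by $V^{-1}$. The same estimate covers anisotropic scores.

**Lemma 4.2.** *Let $S$ be arbitrary, $\beta>0$ and $\rho=\|S-\beta I\|_{\rm op}$. If $N-1\le e^{-2\rho}\Lambda(\beta)$, then $\mathcal X_N$ is empty.*

Part (b) first chooses a context with $\langle x,M\rangle<0$ and then builds $V$ so that (4) holds. The difficulty is stability. Both $V$ and $H$ are positive definite, and a single rank-one term must make all $d-1$ tangent directions contract. The next lemma shows when it can.

**Lemma 4.3.** *Let $u,v\in\mathbb R^m$ and $\Delta=1-\langle u,v\rangle$. Assume $(-1)^m\Delta>0$. If $m\ge2$, assume also $|u||v|-\langle u,v\rangle\ge2m|\Delta|$. Then $G(I-uv^\top)$ is Hurwitz for some $G\succ0$.*

Appendices C.4–C.6 prove the two lemmas and the theorem.

*Remark 4.4.* Since $\Lambda(\beta)\ge e^\beta$, Lemma 4.2 and Theorem 3.1 replace (2) by $\beta\ge\log N+2\rho$ throughout the block class. The condition number disappears. In the example $V=\operatorname{diag}(2,1)$, $Q^\top K=10I_2$ of Anonymous (2026), the certificate admits two tokens, while Theorem 4.1 admits more than $22{,}000$.

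*Remark 4.5.* The assertions about $\mathcal X_N$ in Theorem 4.1 also hold without the causal mask. Their proofs use only (3), the bound $N-1$ on context length, and the fact that token $N$ sees all other tokens. They therefore also give the exact threshold, uniform in $V\succ0$, for global existence in the unmasked Pre-LN model of Karagodin et al. (2025) with isotropic scores.

## 5 Extinction regime for a fixed value matrix

The matrices built for Theorem 4.1(b) may be badly conditioned. We now fix $V$ in advance. For $S=\beta I$, let $N_*$ be the least $N$ for which $\mathcal X_N$ has positive measure. Set

$$\sigma=\frac{2\sqrt\kappa}{1+\kappa},\qquad\Lambda_V(\beta)=\frac e2\,(1-\sigma^2)\,\beta\,e^{(1+\sigma)\beta}.$$

By the Kantorovich inequality, $\sigma$ is the cosine of the largest angle through which $V$ turns a vector.

**Theorem 5.1** (Critical length for fixed values)**.** *Let $\kappa>1$ and $S=\beta I$ with $\beta>0$. The following bounds do not depend on the rates.*

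*(a) As $\beta\to\infty$ with $V$ fixed, $\mathcal X_N$ has nonempty interior for some $N\le(1+o(1))\Lambda_V(\beta)$.*

*(b) If $\lambda_1=\lambda_{d-1}$, which is automatic for $d=2$, then $N_*>\min\{\Lambda_V(\beta),\frac e2e^{2\beta}\}$. In this case $N_*\sim\Lambda_V(\beta)$ as $\beta\to\infty$.*

*(c) In all cases, $N_*>\frac e2(1-\kappa^{-2})\,\beta\,e^{(1+\kappa^{-2})\beta}$.*

Both sides of the argument, given in Appendix C.7, use the direction $\hat y=V^{-1}x/|V^{-1}x|$, whose value $V\hat y$ is parallel to $x$.

- For the upper bound, a large group near $-\hat y$ pushes the token inward, and a smaller group near $\hat y$ almost cancels it. Their offsets of order $1/\beta$ are chosen by pole placement to stabilize $x$.
- For the matching lower bound, we use a density whose logarithmic gradient is $-\beta P_x\hat y$. A predecessor $y$ can then decrease the weighted divergence only if $\langle x,y\rangle<-\sigma$.

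The next theorem treats a fixed head, without isotropy or a large-score limit.

**Theorem 5.2** (Classification)**.** *Let $S$ be invertible.*

*(a) If $S$ is a positive multiple of $V$, then $\mathcal X_N$ is null for every $N$.*

*(b) Otherwise $\mathcal X_N$ has nonempty interior for all large $N$. If the rates are equal, there is also a probability density on $\mathbb R^d$ whose i.i.d. samples satisfy $\mathbb P(U\in\mathcal X_N)\to1$ as $N\to\infty$.*

The proof is in Appendix C.8. Under Assumption 2 with $S$ invertible, almost-everywhere clustering at every context length therefore holds exactly when $V=\operatorname{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$ and $S=(\beta/\lambda_1)V$.

Finally, extinction does not require unequal radii or rates (Appendix C.9).

**Proposition 5.3.** *Let $d=2$, $\kappa>1$ and $S=\beta I$, with all rates equal. For every large $\beta$ there is $N\le e^{2\beta}$ such that the interior of $\mathcal X_N$ contains a tuple of unit vectors.*

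## 6 Conclusion

The radial certificate can be weakened substantially, but it cannot be removed. For isotropic scores, its optimal replacement uniform in $V$ is $N-1\le\Lambda(\beta)$. For a fixed planar value matrix, the critical length is governed asymptotically by the Kantorovich angle.

**Limitation.** For general $V$ in dimension $d\ge3$, the exponents in Theorem 5.1(a) and (c) do not match. We do not find the sharp threshold when radii and rates are both equal. Extinction is a breakdown of the continuous model with exact normalization, and we make no claim about discrete or regularized networks afterwards.

**Future work.** The main remaining questions are the exponent for general $V$ and the behavior of a regularized token after it reaches the origin.

## REFERENCES

M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.*, 45, 1978.

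Anonymous. Depth with memory: Token dynamics of Attention Residuals. Submission to ICLR 2027, 2026.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

T. D. Drivas and A. A. Mailybaev. "Life after death" in ordinary differential equations with a non-Lipschitz singularity. arXiv:1806.09001, 2018.

M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 54, 1958.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62, 2025.

A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 76, 1954.

R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

N. Karagodin, Y. Polyanskiy, and P. Rigollet. Clustering in causal attention masking. arXiv:2411.04990, 2024.

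N. Karagodin, S. Ge, Y. Polyanskiy, and P. Rigollet. Normalization in attention dynamics. arXiv:2510.22026, 2025.

Kimi Team. Attention residuals. arXiv:2603.15031, 2026.

T. T. Nguyen, D.-T. Pham, H.-S. Do, T. M. Nguyen, and T. N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.

A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 4, 1962.

A. Rantzer. A dual to Lyapunov's stability theorem. *Systems & Control Letters*, 42, 2001.

E. D. Sontag. *Mathematical Control Theory*. Springer, 2nd edition, 1998.

J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

# APPENDIX

## A Additional Background

Besides basic ODE, measure, degree and dimension theory, we use the following results.

**A.1 Kantorovich inequality** (Horn & Johnson, 2013, Section 7.4). For unit $x$, we have $\langle x,V^{-1}x\rangle\ge\sigma|V^{-1}x|$. Equality holds when $x$ is parallel to $\sqrt{\lambda_1}e_1+\sqrt{\lambda_d}e_d$.

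**A.2 Prescribed diagonals** (Horn, 1954). A real vector majorized by the spectrum of a real symmetric matrix is the diagonal of that matrix in some orthonormal basis.

**A.3 Diagonal stabilization** (Fisher & Fuller, 1958). If all leading principal minors of a real matrix $A$ are positive, then $DA$ has only positive real eigenvalues for some positive diagonal $D$.

**A.4 Pole placement** (Hautus lemma and pole-shifting theorem; Sontag, 1998). Let $A$ be a real square matrix and $\zeta$ a real vector. If $\zeta^\top\xi\ne0$ for every complex eigenvector $\xi$ of $A$, then $A+a\zeta^\top$ is Hurwitz for some real vector $a$.

**A.5 Lyapunov inequality** (Ostrowski & Schneider, 1962). If a real matrix $A$ has no eigenvalue on the imaginary axis, then $A^\top G+GA\succ0$ for some real symmetric $G$.

**A.6 Limit sets** (Benaïm, 1999, Theorem 5.7 and Proposition 6.4). Let $b$ be a smooth tangent field on the sphere, with a strict Lyapunov function that takes finitely many values on the zeros of $b$. If $x'=b(x)+o(1)$ as time tends to infinity, the limit set of $x$ is a connected set of zeros.

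## B Related Work

**Attention on the sphere.** Karagodin et al. (2024) conjectured two-pole clustering for causal attention. Nguyen et al. (2026) obtain two-cluster results under the block condition of Assumption 2. Yi (2026) disproves the general conjecture with off-axis sinks outside that block class. Our obstruction occurs inside the class, even for isotropic scores, and has no counterpart in a spherical model.

**Radial behavior.** The closest results are the sufficient conditions of Karagodin et al. (2025) and Anonymous (2026). We know of no earlier example of finite-depth breakdown on a set of positive measure with positive-definite values. The proportionality in Theorem 5.2 is familiar as a condition that gives unmasked attention a gradient structure (Geshkovski et al., 2025; Karagodin et al., 2025).

**Singular differential equations.** Drivas & Mailybaev (2018) describe collapse at a homogeneous singularity through attractors of the angular flow. Volume arguments for the avoidance of small sets are classical (Aizenman, 1978). Lemmas 3.2 and 3.3 adapt these ideas. Our contribution is the construction of traps and densities for attention, and the thresholds at which they meet.

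## C Proofs of Theorems and Lemmas

### C.1 Proof of Theorem 3.1

All convergence events are Borel, by continuous dependence and testing at rational times. By causality, induction and Tonelli's theorem, we may fix predecessors that exist globally and converge to poles. There are none when $i=1$. We must show that almost every $u_i$ with a global solution has the stated limits.

Reparametrize time so that $\gamma_i=1$, and drop the index. Let $n_\pm$ count the predecessors tending to $\pm e_1$, and put $q=\langle x,e_1\rangle$. By smoothness, $F(\cdot\,;Y(t))$ converges in $C^1$ to

$$\bar F(x)=\frac{E(q)Vx+\lambda_1\chi(q)e_1}{\bar Z(q)},$$

where $E=e^{\beta_1+(\beta-\beta_1)q^2}$, $\chi=n_+e^{\beta q}-n_-e^{-\beta q}$ and $\bar Z=E+n_+e^{\beta q}+n_-e^{-\beta q}$.

**Step 1: Possible limits.** This step follows Anonymous (2026, Lemma 5.3). The field $P\bar F$ is a positive multiple of the spherical gradient of $\Phi=\frac12x^\top Vx+\lambda_1\int_0^q\chi/E$.

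Project the equation $\bar F(x)\parallel x$ onto the eigenspaces of $V$. Its solutions other than $\pm e_1$ are $qe_1+\sqrt{1-q^2}\,f$, where $f$ is a unit eigenvector with eigenvalue $\mu<\lambda_1$ and

$$G_\mu(q):=(\lambda_1-\mu)qE(q)+\lambda_1\chi(q)=0.$$

Assumption 2 gives $G_\mu'=(\lambda_1-\mu)E\,[1+2(\beta-\beta_1)q^2]+\lambda_1\chi'>0$. Each $\mu$ thus contributes at most one sphere $\mathcal M_\mu$ of zeros, and $\Phi$ is constant on it.

The effective time $\int dt/r$ diverges because $r$ is bounded above. By A.6, $x(t)$ approaches a pole or one $\mathcal M_\mu$. Hence $\langle x,F\rangle$ has a limit $R$. The equation $\dot r=\langle x,F\rangle-r$ gives $r\to R$, so $R\ge0$. At a pole, $R$ is given by the formula for $R_i$. On $\mathcal M_\mu$, we have $R=\mu E/\bar Z>0$.

It remains to exclude a pole with $R=0$ and the sets $\mathcal M_\mu$. Finite-time solution maps are diffeomorphisms between open sets. It therefore suffices to show, for each large integer $k$, that the states at time $k$ which stay forever near such a limit form a null set.

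**Step 2: A pole with $R=0$.** At the pole $se_1$, we have $\operatorname{tr}(D\bar F\,P)=(E/\bar Z)\operatorname{tr}(VP)>0$. For small $\delta$ and large $t$, the divergence $r^{-1}\operatorname{tr}(D_xF\,P)-d$ of the raw field is thus at least $1$ on $\{0<r<\delta,\ |x-se_1|<\delta\}$. A set of states that stays in this bounded region grows exponentially in volume, so it is null.

**Step 3: A nonpolar limit.** The field $\Theta(z)=\bar F(z/|z|)-z$ vanishes on $\mathcal K=R\mathcal M_\mu$. It commutes with orthogonal maps of the $\mu$-eigenspace, so $D\Theta$ has constant spectrum on $\mathcal K$. On the invariant plane spanned by $e_1$ and $f$, its flow satisfies $\dot q=(1-q^2)G_\mu(q)/(r\bar Z)$. Thus $D\Theta$ has a real eigenvalue $a>0$ on $\mathcal K$.

Choose $\theta\in(0,a)$ that is not the real part of an eigenvalue. By A.5 and a partition of unity, there is a smooth symmetric matrix $G(z)$ near $\mathcal K$ with

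$$D\Theta^\top G+G\,D\Theta-2\theta G\succeq2I.$$

Consider two solutions $z,\tilde z$ that stay within $\epsilon$ of $\mathcal K$ for $t\ge k$. Put $\xi=\tilde z-z$ and $\Psi=\xi^\top G(z)\xi$. Their velocities tend to zero uniformly as $\epsilon\to0$ and $k\to\infty$. For small $\delta$, $\epsilon$ and $1/k$, the $C^1$ convergence of the field gives

$$\dot\Psi\ge2\theta\Psi+|\xi|^2\quad\text{whenever }|\xi|\le\delta.$$

Fix $\delta$, and decrease $\epsilon$ and $1/k$ until the small velocities also force $|\dot\Psi|<\delta^2$ there. Then $|\xi|=\delta$ is incompatible with $\Psi\ge0$. But if $|\xi(k)|<\delta$ and $\Psi(k)>0$, then $\Psi$ grows exponentially until $|\xi|$ reaches $\delta$. No such pair exists.

At each point of $\mathcal K$, an eigenvector $v$ for $a$ satisfies $v^\top Gv>0$. This persists on a ball of diameter less than $\delta$. Finitely many such balls cover the $\epsilon$-neighborhood of $\mathcal K$ once $\epsilon$ is small. Within each ball, the states that stay near $\mathcal K$ meet every line parallel to $v$ at most once. They form a null set by Fubini's theorem. ∎

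### C.2 Proof of Lemma 3.2

A quadratic Lyapunov function at the sink gives a compact neighborhood $\mathcal U$ and constants $\delta,\alpha_0>0$ with the following property. For every time-dependent field $F$ within $\delta$ of $F_0$, the set $\mathcal U$ is forward invariant under $x'=P_xF$, and $\langle x,F\rangle\le-\alpha_0$ on $\mathcal U$. After decreasing $\delta$, Grönwall's inequality shows that trajectories starting within $\delta$ of $x_0$ enter $\mathcal U$ by a fixed time $\tau_0$.

In the effective time $d\tau=\gamma_i\,dt/r_i$, equation (1) becomes

$$x_i'=P_{x_i}F,\qquad(\log r_i)'=\langle x_i,F\rangle-r_i,\qquad\frac{d\Gamma_i}{d\tau}=r_i.$$

Hence $r_i\le|u_i|\exp(\lambda_1\tau_0-\alpha_0(\tau-\tau_0)_+)$. Integration gives $\Gamma_i(T)\le C|u_i|$ with $C=e^{\lambda_1\tau_0}(\tau_0+1/\alpha_0)$. This proves the first assertion.

For (a), use (3) to choose $T$ so small that the predecessors keep the field within $\delta/2$ of $F_0$. Then take $|u_N|<\Gamma_N(T)/C$. For (b), first take $T>C|u_N|$, and then use (3) to choose the other rates. In both cases the three strict inequalities hold for all nearby inputs, so none of them has a solution on $[0,T]$. ∎

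### C.3 Proof of Lemma 3.3

By induction and Tonelli's theorem, fix predecessors with a global solution. Let $\Theta(t,z)$ be the raw field of the next token and $\varphi_t$ its solution map. Fix $T,L>1$. Let $A$ be the set of $u$ with $1/L\le|u|\le L$ that reach zero by time $T$. It suffices to show that $A$ is null.

Put $m(t,z)=h(z)Z(z/|z|;Y(t))$. Then $m\Theta=\gamma(hVM-mz)$, and homogeneity gives $\operatorname{div}(mz)=(a+d)m$. Since $\partial_t\log Z$ is bounded on $[0,T]$, we obtain $\partial_tm+\operatorname{div}(m\Theta)\ge-Cm$. Liouville's formula yields

$$m(t,\varphi_tu)\det D\varphi_t(u)\ge e^{-CT}m(0,u)$$

for $t\le T$, as long as the solution exists.

By (3), the trajectories from $A$ have speed at most some $v$. For $\epsilon<1/L$, each spends time at least $\epsilon/v$ in $\{0<|z|<\epsilon\}$. Changing variables by the injective map $\varphi_t$ gives

$$\frac\epsilon v\,e^{-CT}\int_Am(0,u)\,du\le\int_0^T\!\!\int_{|z|<\epsilon}m(t,z)\,dz\,dt=O(\epsilon^{a+d}).$$

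Since $a+d\ge2$, letting $\epsilon\to0$ finishes the proof. ∎

### C.4 Proof of Lemma 4.2

Put $c_j=\langle x,y_j\rangle$. Since $x^\top S(y_j-x)\le\beta(c_j-1)+2\rho$,

$$\frac{\langle x,M\rangle}{w_0}=1+\sum_jc_je^{x^\top S(y_j-x)}\ge1-\frac{(N-1)e^{2\rho}}{\Lambda(\beta)}\ge0.$$

Therefore $E_i=z_i^\top V^{-1}z_i$ satisfies

$$\dot E_i=2\gamma_i\big(r_i\langle x_i,M\rangle/Z-E_i\big)\ge-2\gamma_iE_i.$$

It follows that $r_i(t)\ge\kappa^{-1/2}e^{-\Gamma_i(t)}|u_i|$, which excludes extinction. ∎

### C.5 Proof of Lemma 4.3

For $m=1$, take $G=1$. For $m\ge2$, define $\theta\in\mathbb R^m$ by

$$\theta_1+\dots+\theta_j=1-(-1)^j|\Delta|,\qquad1\le j\le m.$$

Its entries sum to $\langle u,v\rangle$, and its negative entries have total size at most $m|\Delta|$. Every sum over a subset of its entries is thus at most

$$\langle u,v\rangle+m|\Delta|\le\tfrac12\big(\langle u,v\rangle+|u||v|\big).$$

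The symmetric part of $uv^\top$ has eigenvalues $\frac12(\langle u,v\rangle\pm|u||v|)$ and $m-2$ zeros. Its spectrum therefore majorizes $\theta$.

By A.2, there is an orthonormal basis in which $u_kv_k=\theta_k$. In this basis the $j$th leading principal minor of $uv^\top-I$ equals $(-1)^j(1-\sum_{k\le j}\theta_k)=|\Delta|>0$. Now apply A.3. ∎

### C.6 Proof of Theorem 4.1

Part (a) follows from Lemma 4.2 and Theorem 3.1. For (b), put $n=N-1$, and note that $n\ge2$ because $\Lambda(\beta)>1$. By Lemma 3.2(a) and persistence of traps, it suffices to find one $V\succ0$ and one context of length $n$ satisfying (4).

**Step 1: The value matrix.** Fix a unit vector $x$. For a given context, with $H$ as in (5), define

$$\epsilon=-\langle x,M\rangle,\qquad\mu=PM,\qquad b=PHx,\qquad B=PH|_{x^\perp}\succ0.$$

Suppose $\epsilon>0$. The map $L=P+\mu x^\top/\epsilon$ sends $\mathbb R^d$ onto $x^\perp$, with kernel spanned by $M$. For $k>0$ and $G\succ0$ on $x^\perp$, the matrix

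$$V=\epsilon^{-1}xx^\top+kL^\top GL$$

is positive definite and satisfies $VM=-x$. The matrix in (4) is then

$$J=I+kG\big(B+\mu b^\top/\epsilon\big).$$

Put $u=B^{-1/2}\mu/\epsilon$ and $v=-B^{-1/2}b$, so that $\Delta=1+b^\top B^{-1}\mu/\epsilon$. Suppose Lemma 4.3 applies with $m=d-1$ and gives $G_0$. With $G=B^{-1/2}G_0B^{-1/2}$, the matrix $J$ is similar to $I+kG_0(I-uv^\top)$, which is Hurwitz for large $k$.

**Step 2: The context.** Since $n>\Lambda(\beta)$, the set

$$\mathcal I=\{c\in(-1,0):n|c|e^{\beta c}>e^\beta\}$$

is a nonempty open interval. Equality holds at its right endpoint $c_+\in(-1,0)$. If all $c_j=\langle x,y_j\rangle$ lie in $\mathcal I$, then $\epsilon>0$.

For $d=2$, take all $y_j$ equal and let their cosine $c$ increase to $c_+$. Then $\epsilon\to0$, $b=\beta c\mu$, and $\mu$ has a nonzero limit. Hence $\Delta\to-\infty$, and Lemma 4.3 applies.

For $d\ge3$, choose orthonormal $f_1,f_2\perp x$ and write $f(\omega)=\cos\omega\,f_1+\sin\omega\,f_2$. Set

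$$y_j=c_jx+\sqrt{1-c_j^2}\;f((j-1)\omega),\qquad c_1=c',\quad c_2=\dots=c_n=c,$$

where $c<c'$ lie in $\mathcal I$ and $0<\omega<2\pi/n$. Then $\mu=\mu_1+\mu_2$ and $b=\beta(c'\mu_1+c\mu_2)$. Here $\mu_1$ is a positive multiple of $f(0)$, and $\mu_2$ is a positive multiple of

$$\sum_{j=1}^{n-1}f(j\omega)=\frac{\sin((n-1)\omega/2)}{\sin(\omega/2)}\,f(n\omega/2).$$

Since $0<n\omega/2<\pi$ and $c\ne c'$, the vectors $\mu$ and $b$ are independent throughout this convex parameter set.

If $c,c'$ approach a common point of $\mathcal I$ and $\omega\to2\pi/n$, then $\mu\to0$ and $\Delta\to1$. If $c,c'\to c_+$ and $\omega\to0$, then $\Delta\to-\infty$ as before. Join a parameter with $\Delta>0$ to one with $\Delta<0$ by a segment. On it, $|u||v|-\langle u,v\rangle$ has a positive minimum, while $\Delta$ takes all small values of both signs. Some point of the segment therefore satisfies the hypotheses of Lemma 4.3. ∎

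### C.7 Proof of Theorem 5.1

**Part (a), Step 1: Parameters.** Fix $K>\frac e2(1-\sigma^2)$. Take $x$ attaining equality in A.1, and put

$$\nu=|V^{-1}x|^{-1},\qquad\hat y=\nu V^{-1}x,\qquad\zeta=P\hat y\ne0,\qquad p=x-\sigma\hat y\in\hat y^\perp.$$

Then $PV\hat y=0$, $PVp=PVx$ and $\langle x,p\rangle=1-\sigma^2$. The map $PV:\hat y^\perp\to x^\perp$ is bijective.

Let $A=PV|_{x^\perp}\succ0$. Choose $D\succ0$ on $x^\perp$ with simple spectrum and no eigenvector orthogonal to $A^{1/2}\zeta$. Put $B=A^{-1/2}DA^{-1/2}$. No eigenvector of $AB=A^{1/2}DA^{-1/2}$ is orthogonal to $\zeta$. By A.4, there is $v\in\hat y^\perp$ such that

$$J_0=AB+PVv\,\zeta^\top\quad\text{is Hurwitz.}$$

Scaling $B$ and $v$ by the same positive factor preserves this, so $v$ can be arbitrarily small.

Set $k_-=(1-\sigma^2)/2$. For $k_+\in(0,k_-)$, define

$$\xi_\pm=\frac{-p\pm v}{2k_\pm},\qquad K_\pm=k_\pm e^{-\langle x,\xi_\pm\rangle}.$$

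Then $k_+\xi_++k_-\xi_-=-p$ and $k_+\xi_+-k_-\xi_-=v$. As $v\to0$, we have $K_-\to\frac e2(1-\sigma^2)$. Fix the scaling so that $K_-<K$. Then fix $k_+$ so close to $k_-$ that $J_0+(k_--k_+)\nu I$ is Hurwitz. By avoiding at most one value of $k_+$, we also ensure $\langle x,\xi_+\rangle\ne-1$.

**Step 2: The context.** Write $B=\sum_\ell b_\ell f_\ell f_\ell^\top$ with orthonormal $f_\ell\perp x$. The context consists of:

- $\lceil K_-\beta e^{(1+\sigma)\beta}\rceil$ copies of the direction $y_-$ of $-\hat y+\xi_-/\beta$;
- $\lceil K_+\beta e^{(1-\sigma)\beta}\rceil$ copies of the direction $y_+$ of $\hat y+\xi/\beta$, with $\xi\in\hat y^\perp$ to be chosen;
- $\lceil b_\ell e^\beta/2\rceil$ copies of each of $f_\ell$ and $-f_\ell$.

Its length is $(K_-+o(1))\beta e^{(1+\sigma)\beta}$. The third group contributes zero to $M(x)$. As $\beta\to\infty$, locally uniformly in $\xi$,

$$e^{-\beta}PVM(x)\longrightarrow PV\big(p+k_-\xi_-+K_+e^{\langle x,\xi\rangle}\xi\big).$$

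The limit vanishes at $\xi_+$. Its derivative there is $k_+PV(I+\xi_+x^\top)|_{\hat y^\perp}$, which is invertible because $\langle x,\xi_+\rangle\ne-1$. By invariance of the Brouwer degree, for large $\beta$ there is $\xi=\xi(\beta)\to\xi_+$ with $PVM(x)=0$.

**Step 3: Stability.** For this $\xi$, the groups at $y_\pm$ have total weights $(k_\pm+o(1))\beta e^\beta$. Moreover, $\beta PVy_\pm\to PV\xi_\pm$ and $Py_\pm\to\pm\zeta$. Thus $VM=-\alpha x$ with $\alpha/(\beta e^\beta)\to(k_--k_+)\nu>0$. By (4) and (5),

$$\frac J{\beta e^\beta}\longrightarrow AB+PV(k_+\xi_+-k_-\xi_-)\zeta^\top+(k_--k_+)\nu I=J_0+(k_--k_+)\nu I.$$

So $x$ is a trap for large $\beta$. Since $K>\frac e2(1-\sigma^2)$ was arbitrary, Lemma 3.2(a) proves (a).

**Parts (b) and (c): A common estimate.** We apply Lemma 3.3 with $h=e^{\beta g}$. For $x=z/|z|$, define $\psi(y)=\langle Py+\nabla g(x),Vy\rangle$. By (5),

$$\frac{|z|}h\operatorname{div}(hVM)=e^\beta\big[\operatorname{tr}(PV)+\beta\psi(x)\big]+\beta\sum_{j=1}^ne^{\beta\langle x,y_j\rangle}\psi(y_j).\tag{6}$$

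Suppose that, for some $s,\ell>0$ depending on $x$,

$$\psi(y)\ge-2\ell\,\big(-\langle x,y\rangle-s\big)_+\quad\text{for all unit }y.\tag{7}$$

Since $\omega e^{-\omega}\le1/e$, each predecessor contributes at least $-(2\ell/e)e^{-s\beta}$ to (6). Thus (6) is nonnegative whenever

$$n\le\frac e{2\ell}\big[\operatorname{tr}(PV)+\beta\psi(x)\big]e^{(1+s)\beta}.\tag{8}$$

**Part (b).** Take $g(z)=-|V^{-1}x|/(\lambda_1^{-1}+\lambda_d^{-1})$, which has degree zero. Since $V$ has only two distinct eigenvalues,

$$V^{-2}=(\lambda_1^{-1}+\lambda_d^{-1})V^{-1}-(\lambda_1\lambda_d)^{-1}I.$$

Hence $\nabla g(x)=-P\hat y$, where $\hat y=V^{-1}x/|V^{-1}x|$.

Choose a plane containing $x$ and $e_d$. It is invariant under $V$, and $V=\lambda_1I$ on its orthogonal complement. Write $\hat y=sx+s'f$, where $f\perp x$ is a unit vector in the plane and $s'=\sqrt{1-s^2}$. By A.1, $s\in[\sigma,1]$.

Put $a=\langle f,Vf\rangle\in(0,\lambda_1]$. Then $PVf=af$, and $PV\hat y=0$ gives $PVx=-(as'/s)f$. For a unit vector $y=cx+\theta f+y_\perp$, with $y_\perp$ orthogonal to the plane,

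$$\begin{aligned}\psi(y)&=a(\theta-s')(\theta-cs'/s)+\lambda_1|y_\perp|^2\\&\ge a\big[(\theta-s')(\theta-cs'/s)+1-c^2-\theta^2\big]\\&=\frac as\,(c+s)\big(1-\langle\hat y,y\rangle\big).\end{aligned}$$

So (7) holds with $\ell=a/s$. Also $\psi(x)=\ell(1-s^2)$ and $\operatorname{tr}(PV)\ge a=\ell s$. The right side of (8) is therefore at least

$$\tfrac e2\big[s+\beta(1-s^2)\big]e^{(1+s)\beta}.$$

This function is log-concave on $[\sigma,1]$, so its minimum is attained at an endpoint. The minimum is at least $\min\{\Lambda_V(\beta),\frac e2e^{2\beta}\}$, which equals $\Lambda_V(\beta)$ for large $\beta$. Together with (a), this proves (b).

**Part (c).** Put $s=\kappa^{-2}$ and $g(z)=\frac\kappa2\log(z^\top V^{-1}z)-s\log|z|$. Then $h$ has degree $\beta(\kappa-s)>0$. With $\ell=\kappa/(x^\top V^{-1}x)\in[\lambda_1,\kappa\lambda_1]$ and $c=\langle x,y\rangle$,

$$\psi(y)=\big(y^\top Vy-\ell s\big)+(c+s)\big(\ell-\langle x,Vy\rangle\big).$$

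The first bracket is nonnegative because $\ell s\le\lambda_d$, and the last lies in $[0,2\ell]$. Thus (7) holds. Finally $\psi(x)=\ell-s\,x^\top Vx\ge\ell(1-s)$, and (8) gives (c). ∎

### C.8 Proof of Theorem 5.2

If $S=\theta V$ with $\theta>0$, then

$$|z|\operatorname{div}(VM)=w_0\big[\operatorname{tr}(PV)+2\theta|PVx|^2\big]+\theta\sum_{j\ge1}w_j|PVy_j|^2>0.$$

Lemma 3.3 with $h=1$ proves (a). For (b), put $L=SV^{-1}$, which is invertible and is not a positive multiple of $I$.

**Step 1: A stabilizing second moment.** We find a unit vector $x$ and $C\succ0$ such that $PLC|_{x^\perp}$ is Hurwitz. If $L$ is a negative multiple of $I$, take $C=I$. Otherwise choose $x$ that is not an eigenvector of $L$. Put $\nu=L^{-1}x$ and $\zeta=P\nu\ne0$.

We claim that $PLC_0|_{x^\perp}$ and $\zeta$ satisfy the hypothesis of A.4 for some $C_0\succ0$. This is automatic for $d=2$. For $d\ge3$, failure means that

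$$PLC_0\xi=\mu\xi,\qquad x^\top\xi=\zeta^\top\xi=0,$$

for some $\mu\in\mathbb C$ and complex $\xi\neq0$. The pairs $([\xi],\mu)$ form a variety of dimension $d-2$. For fixed $\xi$, the map $C_0\mapsto C_0\xi$ takes complex symmetric matrices onto $\mathbb C^d$. Each pair thus imposes $d-1$ independent affine conditions on $C_0$. The failing matrices lie in a proper algebraic subset, which cannot contain all real positive-definite matrices. This proves the claim.

By A.4, choose $a\perp x$ such that $PLC_0|_{x^\perp}+a\zeta^\top$ is Hurwitz. Put $k=L^{-1}a$ and

$$C=C_0+k\nu^\top+\nu k^\top+R\nu\nu^\top.$$

For large $R$ this matrix is positive definite. Since $PL\nu=0$, we have $PLC|_{x^\perp}=PLC_0|_{x^\perp}+a\zeta^\top$, as required.

In either case, put $\Sigma=V^{-1}CV^{-1}$. Transposition shows that $PV\Sigma S^\top|_{x^\perp}$ is Hurwitz.

**Step 2: Realization by tokens.** Write $\Sigma=\sum_\ell b_\ell f_\ell f_\ell^\top$ in an orthonormal eigenbasis. For small $\alpha>0$, give $y=\pm f_\ell$ the positive mass

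$$\pi_y=\tfrac12\big(b_\ell-\alpha\langle y,V^{-1}x\rangle\big)e^{-x^\top Sy}.$$

The field $M_\infty(x')=\sum_y\pi_ye^{x'^\top Sy}y$ satisfies $VM_\infty(x)=-\alpha x$ and $DM_\infty(x)=\Sigma S^\top$. So $x$ is a trap of $VM_\infty$ for small $\alpha$.

A context with $\lceil k\pi_y\rceil$ copies of each $y$ has $M/k\to M_\infty$ in $C^1$ as $k\to\infty$. It therefore has a trap for large $k$. Lemma 3.2(a) and causality give the first assertion of (b).

**Step 3: Independent embeddings.** Let $F_0(x')=VM_\infty(x')/\sum_y\pi_ye^{x'^\top Sy}$. Take $\delta,C$ from Lemma 3.2 with $x_0=x$.

Sample each embedding as follows. With probability $1-\epsilon$, choose $y$ in proportion to $\pi_y$ and sample uniformly from the ball of radius $\epsilon$ about $y$. Otherwise sample uniformly from the unit ball. Choose $T$ with $\Gamma(T)=\epsilon$.

By (3), tokens of the first kind stay within $O(\epsilon)$ of their centers for as long as they exist in $[0,T]$. By the strong law of large numbers, almost surely every sufficiently late token then sees a field within $O(\epsilon)$ of $F_0$. Fix $\epsilon$ so that this error is less than $\delta$.

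Almost surely, infinitely many tokens also satisfy $|x_i(0)-x|<\delta$ and $C|u_i|<\epsilon$. By Lemma 3.2, some finite prefix goes extinct. The events $\{U\in\mathcal X_N\}$ increase with $N$, so their probabilities tend to one. ∎

### C.9 Proof of Proposition 5.3

We use the Pre-LN form $z_i'=F(x_i;Y_i)$, which has the same extinction set. It is autonomous and invariant under simultaneous scaling of space and time. In the positive quadrant, let $\vartheta$ be the angle measured from $e_2$ toward $e_1$. Inside the quadrant, $V$ increases this angle and preserves its order.

Fix a unit vector $y_0$ inside the quadrant. Let $\zeta'=V\zeta/|\zeta|$ with $\zeta(0)=y_0$, and put $y=\zeta/|\zeta|$. This curve is a reparametrization of $e^{\tau V}y_0$. Hence $\vartheta(y(t))$ increases, and $|\zeta(t_0)|=1/4$ for some $t_0<0$. Define

$$4\delta=\min_{[t_0,0]}\big(\vartheta(Vy)-\vartheta(y)\big)>0,\qquad n=\lceil e^{\beta(1+\cos2\delta)}\rceil,\qquad N=n+1.$$

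For large $\beta$, we have $N\le e^{2\beta}$. Let the first $n$ tokens all follow $\zeta$, which solves their equations.

**Step 1: A trap at time zero.** For $\omega\in[\delta,3\delta]$, let $f_\omega$ be the unit vector at angle $\vartheta(y_0)+\omega$. At $x=-f_\omega$,

$$e^{-\beta}VM=-Vf_\omega+E(\omega)Vy_0,\qquad E(\omega)=ne^{-\beta(1+\cos\omega)}.$$

The component along $\partial_\omega x$ is $\langle f_\omega',Vf_\omega\rangle-E(\omega)\langle f_\omega',Vy_0\rangle$. Both inner products are independent of $\beta$, and they are positive because

$$\vartheta(f_\omega)<\vartheta(Vy_0)<\vartheta(Vf_\omega).\tag{9}$$

As $\beta\to\infty$, we have $E(\delta)\to0$ and $E(3\delta)\to\infty$, while $(\log E)'=\beta\sin\omega$. For large $\beta$, the tangential component thus has exactly one zero on the arc. It is a hyperbolic sink and attracts the whole arc.

At this zero, $E\,Vy_0=Vf_\omega+\alpha f_\omega$ for some $\alpha$, and (9) forces $\alpha>0$. The zero is therefore a trap. By Lemma 3.2(a), the state at time zero with $z_N(0)=-\epsilon f_{3\delta}$ is interior to $\mathcal X_N$ for some $\epsilon\in(0,1/8)$.

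**Step 2: Running backward.** Suppose $-z_N(t)$ has angle in $[\vartheta(y(t))+\frac52\delta,\frac\pi2]$. Then token $N$ gives itself attention weight at most $1/E(\frac52\delta)=o(1)$. Its output is $F=Vy(t)+o(1)$, uniformly on $[t_0,0]$. For large $\beta$, the angle of $F$ therefore lies in $[\vartheta(y(t))+3\delta,\frac\pi2)$.

As long as the supposition holds on $[t,0]$, the vector

$$-z_N(t)=\epsilon f_{3\delta}+\int_t^0F\,dt'$$

has norm at least $\epsilon$ and angle in $[\vartheta(y(t))+3\delta,\frac\pi2)$, because $\vartheta(y)$ is increasing. This is strictly stronger than the supposition. By continuity, the solution extends backward to $t_0$ and satisfies the supposition throughout.

Consequently $|z_N(t_0)|\ge|\zeta(0)-\zeta(t_0)|-\epsilon-o(1)>|\zeta(t_0)|$, whereas $|z_N(0)|<|\zeta(0)|$. At some intermediate time all $N$ radii are equal. That state is interior to $\mathcal X_N$ by continuous dependence. Scaling it to unit radius completes the proof. ∎
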